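# Global Boundary Stabilization of the Kuramoto-Sivashinsky Equation by Memoryless Feedback From Intermittent Point Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the origin of the nonlinear Kuramoto-Sivashinsky equation is globally stabilized by a controller that has a clock and no other internal state. The length of the domain and the destabilizing coefficient are known and arbitrary. At each time, the controller reads the state and its first three spatial derivatives at one interior point, which alternates periodically between two given locations. It sets the value of the state at both extremities and the slope at one of them. We construct a bounded, time-periodic feedback, Lipschitz in the measurement, for which the closed loop is well posed and $\mathcal L^2$ globally exponentially stable at any prescribed rate. The feedback is active during an arbitrarily small fraction of the time, and the loop is input-to-state stable with respect to bounded measurement errors. We also show that, on long domains with a positive destabilizing coefficient, no constant gain based on such measurements stabilizes the linearized equation.

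## 1 Introduction

A boundary controller for a partial differential equation usually sees a small part of the state, and may see it only part of the time. The standard remedy is an observer, which accumulates past data. A memoryless controller must instead compute its input from the present reading alone. This paper asks how much is lost by that restriction when the plant is nonlinear, has many unstable modes, and starts far from equilibrium.

For the Kuramoto-Sivashinsky (KS) equation on the unit interval, Liu and Krstić [3] obtained global stability by memoryless boundary feedback when the destabilizing coefficient $\lambda$ is below $4\pi^2$. For larger $\lambda$, there are state-feedback designs built on the linearization [4, 5], regional results [6], and a local observer-based result [7]. A recent observer-based design with measurements on a subdomain is given in [8].

Maghenem, Prieur, and Witrant [1] considered arbitrary $\lambda$ and arbitrary initial states under intermittent sensing. They measure the state on two complementary subintervals in turn, and act at the two extremities and at the junction. An adaptive version appears in [2]. The Lyapunov estimates of [1] concern a discontinuous feedback, and existence of closed-loop solutions is not established there (see Remark 1). That paper leaves open the boundary control problem for $\lambda\ge4\pi^2$ when only $u,u_x,u_{xx},\dots$ at isolated points are measured, and suggests an observer as a possible route.

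We solve this problem globally and without an observer, using three boundary inputs and no interior actuator (Theorem 1). To our knowledge, no published result gives global stabilization from point measurements for arbitrary $\lambda$, even with a dynamic controller. We also prove that, for $\lambda>0$ and finitely many sensors at fixed relative positions, every constant gain leaves the linearization unstable once the domain is long enough (Theorem 2).

The main idea is to use the plant as the memory. A saturated feedback first collapses the whole state space onto a thin neighborhood of one curve. A small feedback then puts this curve in general position, so that the present measurement determines which input is needed to bring the state near the origin. A local feedback finishes the task.

Several ingredients have a history. Stabilization of finite-dimensional linear systems by time-varying memoryless gains is Brockett's problem [9, 10], and a local nonlinear theory with dynamic time-varying feedback is in [13]. Our local stage is related to the nullification results of [11] and to act-and-wait control [12]. Sweeping the domain with a large velocity is in the spirit of Coron's return method, as used for Burgers equations in [15]. Moving along steady states comes from [14]. We also use the background-function method of [16], an inviscid limit as in [17], and a dimension count of the kind used for generic observability [18].

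Section 2 states the problem, and Section 3 presents the tools. The main results are proved in Sections 4 and 5. The lemmas of Section 3 are proved in the Appendix.

**Notation.** We write $X:=\mathcal L^2(0,L)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The open ball of radius $\rho$ about the origin of $X$ is $\mathbb B_\rho$. A real number is identified with the corresponding constant function, and $\mathbf e:=(1,0,1)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Problem Formulation

Given $L>0$ and $\lambda\ge0$, consider
$$\Sigma_1:\quad u_t=-uu_x-\lambda u_{xx}-u_{xxxx},\qquad x\in(0,L).$$

### 2.1 Intermittent Sensing

Fix any $x_1,x_2\in(0,L)$, possibly equal, and let
$$\mathcal C_iu:=(u,u_x,u_{xx},u_{xxx})(x_i)\in\mathbb R^4 .$$

**Assumption 1.** There are $\bar T_1,\bar T_2>0$ such that, with $h:=\bar T_1+\bar T_2$, the output is
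$$y(t)=\mathcal C_1u(t)\ \text{ for } t\in\bigcup_{k\ge0}[kh,kh+\bar T_1),\qquad y(t)=\mathcal C_2u(t)\ \text{ otherwise.}$$

This is the schedule of [1], with each measured subinterval replaced by one point.

### 2.2 Boundary Control

The input $a=(a_1,a_2,a_3)$ enters through
$$u(0,t)=a_1(t),\quad u_x(0,t)=a_2(t),\quad u(L,t)=a_3(t),\quad u_x(L,t)=0.\tag{1}$$

Let $A:=-\partial_x^4-\lambda\partial_x^2$ with domain $H^4\cap H^2_0$. It is self-adjoint, and its eigenvalues satisfy $\lambda^2/4\ge\mu_1\ge\mu_2\ge\cdots$ and $\mu_n\sim-(\pi n/L)^4$. Let $X_s$ be the scale of fractional power spaces of $\lambda^2+1-A$. Define
$$\langle Ba,\psi\rangle:=-a_1\psi'''(0)+a_2\psi''(0)+a_3\psi'''(L),\qquad \langle N(b,z),\psi\rangle:=\int_0^Lbz\psi'\,dx .$$
Since $X_s\subset H^{4s}$ for $0\le s\le1$, the maps $B:\mathbb R^3\to X_{-9/10}$ and $N:X\times X\to X_{-2/5}$ are bounded.

**Definition 1.** Given $u_0\in X$ and $a\in\mathcal L^\infty(0,T;\mathbb R^3)$, a solution to $\Sigma_1$ under (1) is a function $u\in C([0,T];X)$ such that
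$$u(t)=e^{tA}u_0+\int_0^te^{(t-s)A}\Big(Ba(s)+\tfrac12N(u(s),u(s))\Big)ds .$$

**Definition 2.** A *stage* of length $T\in h\mathbb N$ is a bounded map $F:[0,T)\times\mathbb R^4\to\mathbb R^3$ that is piecewise continuous in $t$, is Lipschitz in $y$ uniformly in $t$, satisfies $F(t,0)=0$, and vanishes for $t$ near $0$.

A concatenation of stages is a stage. Our controller is a stage repeated periodically from $t=0$:
$$a(t)=F\big(t \bmod T,\ y(t)+d(t)\big),\tag{2}$$
where $d$ is a bounded measurable measurement error.

**Remark 1.** The slope input cannot be removed for all $\lambda$. Let $a_2\equiv0$, $\lambda=10\pi^2/L^2$, and $\psi(x)=\cos(\pi x/L)-\cos(3\pi x/L)$. Then $A\psi=\mu\psi$ with $\mu=9\pi^4/L^4$, and $\psi'''(0)=\psi'''(L)=0$. Hence, whatever $a_1$ and $a_3$ are,
$$\frac d{dt}\langle u,\psi\rangle=\mu\langle u,\psi\rangle+\frac12\int_0^L\psi'u^2dx .$$
A bound $\|u(t)\|\le\kappa\|u_0\|$ for all $t\ge0$ then forces $|\langle u_0,\psi\rangle|\le C\kappa^2\|u_0\|^2$, which fails for small multiples of $\psi$. The same computation applies to the subinterval $(0,Y)$ of [1], where both slopes are zero. Thus, for $\lambda=10\pi^2/Y^2$, the exponential estimate of [1] cannot hold together with global existence from all smooth initial states.

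## 3 General Approach

Differences and first variations of solutions to $\Sigma_1$ solve
$$\Sigma_2(b):\quad z_t=-(bz)_x-\lambda z_{xx}-z_{xxxx},$$
with an input $v$ entering as in (1). Throughout, $b$ is a solution to $\Sigma_1$ or the mean of two solutions. The first three lemmas collect basic properties of these systems.

**Lemma 1.** Let $0<t_0<T$, let $m\in\mathbb N$, and let $Q\subset(0,L)$ be a compact interval.

1. Each pair $(u_0,a)$ determines a unique solution to $\Sigma_1$, and $(u_0,a)\mapsto u\in C([0,T];X)$ is smooth. On bounded sets of data, $u$ is bounded and $u(T)$ stays in a compact set. If $u_0^n\to u_0$ and $a^n\to a$ weakly-$*$, then $u^n\to u$ in $C([0,T];X)$.
2. The solution is smooth on $Q\times[t_0,T]$ and depends smoothly on $(u_0,a)$ in $C^m(Q\times[t_0,T])$. The solutions to $\Sigma_2(b)$ are also smooth there, and
$$\|z(t)\|+\mathbf 1_{t\ge t_0}\|z(t)\|_{H^m(Q)}\le C\big(\|z(0)\|+\|v\|_{\mathcal L^{20}(0,t)}\big),\quad t\le T.\tag{3}$$
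The constant is uniform when the data defining $b$ are bounded.
3. If $a=0$, then $u$ and $u_x$ are bounded on $(0,L)\times[t_0,T]$.

**Lemma 2.** For each stage $F$, each $u_0\in X$, and all bounded signals $d,\bar a$, system $\Sigma_1$ with $a=F(t,y+d)+\bar a$ has a unique solution. For $u_0$ and $\bar a$ in bounded sets, $(u,a)\in C([0,T];X)\times\mathcal L^\infty$ is Lipschitz in $(u_0,\bar a,d)$. If $F$ is smooth in $y$ and in a finite-dimensional parameter $p$, with derivatives bounded locally uniformly in $p$, the dependence on $(u_0,\bar a,p)$ is smooth. The same holds for $\Sigma_2(0)$, where $F$ need not be bounded.

The *map* of a stage is $P:u_0\mapsto u(T)$, with $d=0$ and $\bar a=0$. It is Lipschitz on bounded sets, and $P(0)=0$.

**Lemma 3.** Let $J$ be an open interval with closure in $(0,t)$.

1. Let $z$ solve $\Sigma_2(b)$ with $v=0$ and $z(0)\ne0$. Then $z(s)\neq0$ for all $s$. If $b$ and $b_x$ are bounded on $(0,L)\times J$, then $\mathcal C_1z\not\equiv0$ on $J$.
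2. Let $b$ be bounded on $(0,L)\times J$, let $z(0)=0$, and let $v$ range over $C_c^\infty(J;\mathbb R^3)$. Then the states $z(t)$ are dense in $X$, and the vectors $\mathcal C_iz(t)$ fill $\mathbb R^4$ for each $i$.

The next two lemmas use the nonlinearity to control arbitrarily large states.

**Lemma 4.** There are $R>0$ and a compact set $\mathcal K\subset X$ such that every solution with zero input satisfies $\|u(h/2)\|\le R$ and $u(h)\in\mathcal K$.

**Lemma 5.** There is $K>0$ such that every solution with the constant input $K\mathbf e$ satisfies
$$\|u(h)-K\|\le\tfrac18\|u(0)-K\|.\tag{4}$$
Let $U$ be the solution with this input and $U(0)=0$. Set $W(r):=U(r/(1-r))$ for $0\le r<1$, and $W(1):=K$. Then $W:[0,1]\to X$ is continuous and injective, and it is smooth with $W'\ne0$ on $(0,1)$.

We fix this $K$ and call $\mathcal W:=W([0,1])$ the *step-response curve*.

**Lemma 6.** For each $\rho>0$, there are $T\in h\mathbb N$, a finite-dimensional space $\mathcal H$ of piecewise continuous inputs on $[0,T]$ vanishing on $[0,h)$, and a continuous path $[0,1]\ni\theta\mapsto H_\theta\in\mathcal H$ such that:

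- $H_0=0$;
- every $H_\theta$ steers the origin into $\mathbb B_\rho$;
- $H_1$ steers every initial state into $\mathbb B_\rho$.

The input $H_1$ resets the plant without any measurement, but it also drives the origin through a large excursion. A stabilizing feedback must launch this reset from large states and leave the origin at rest. By continuity, some states then launch it only partly, and the controller cannot remember to what extent. The path $H_\theta$ provides safe partial resets. The next section shows how to read the required input from the present output.

## 4 Main Result 1: Global Stabilization Without Memory

### 4.1 Control Design

The first stage reduces the state space to a neighborhood of a curve.

**Lemma 7.** For each $\eta>0$, there is a stage whose map sends all of $X$ to within distance $\eta$ of $\mathcal W$.

*Proof.* By (4), we can choose $T\in h\mathbb N$ such that the input $K\mathbf e$, applied on $[h,T]$, brings every state of $\mathcal K$ within $\eta/2$ of $K$. For $\delta>0$, set
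$$F_\delta(t,y):=0\ \text{ on }[0,h),\qquad F_\delta(t,y):=K\min\{1,|y|/\delta\}\,\mathbf e\ \text{ on }[h,T).$$

Suppose that no $\delta$ works. Then there are $\delta_n\to0$ and closed-loop solutions $u^n$ with $\operatorname{dist}(u^n(T),\mathcal W)\ge\eta$. Along a subsequence, $u^n(h)$ converges in $\mathcal K$ and the inputs converge weakly-$*$ to some $a$. By Lemma 1, $u^n$ converges on $[h,T]$ to a solution $u$ with input $a$. The outputs converge pointwise on $(h,T)$, since the $u^n$ are bounded in every interior norm. Therefore $a=K\mathbf e$ almost everywhere on $\{t:y(t)\ne0\}$.

We claim that $u(t)=0$ for almost every $t$ with $y(t)=0$. All but countably many zeros of the smooth function $t\mapsto\mathcal C_iu(t)$ are limits of other zeros. At such a time $t_*$, this function vanishes to infinite order. The identity
$$\partial_x^{m+4}u=-\partial_t\partial_x^mu-\lambda\partial_x^{m+2}u-\partial_x^m(uu_x)$$
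shows by induction that each function $t\mapsto\partial_x^mu(x_i,t)$ vanishes to infinite order at $t_*$. Since $u(\cdot,t_*)$ is analytic on $(0,L)$ (Fact 3 in the Appendix), it is zero. This proves the claim.

Thus $a=K\mathbf e$ almost everywhere on $\{t:u(t)\ne0\}$. If $u(t)\ne0$ throughout $[h,T]$, then $\|u(T)-K\|\le\eta/2$. Otherwise, let $\tau$ be the last time at which $u(\tau)=0$. Then $u(T)=U(T-\tau)\in\mathcal W$. Both cases contradict $\operatorname{dist}(u(T),\mathcal W)\ge\eta$. ∎

The second stage brings the entire curve near the origin.

**Lemma 8.** For each $\rho>0$, there are $\eta>0$ and a stage whose map sends every state within distance $\eta$ of $\mathcal W$ into $\mathbb B_\rho$.

*Proof.* Since $\mathcal W$ is compact and stage maps are continuous, it suffices to send $\mathcal W$ into $\mathbb B_\rho$.

*Step 1: one input for each point of the curve.* Take $T$, $\mathcal H$, and $H_\theta$ from Lemma 6. By continuity and compactness, there is $r_2\in(0,1)$ such that every $H_\theta$ steers every $W(r)$ with $r\le r_2$ into $\mathbb B_\rho$. Let $r_1:=r_2/2$. We traverse the path $H_\theta$ as $r$ crosses a compact subinterval of $(r_1,r_2)$, and mollify slightly in $r$. This gives a smooth path $r\mapsto a^r\in\mathcal H$ such that $a^r$ steers $W(r)$ into $\mathbb B_\rho$ for all $r\in[0,1]$, and
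$$a^r=0\ \text{ for }r\le r_1,\qquad a^r=H_1\ \text{ for }r\ge r_2 .$$
In particular, for $r\le r'$, we have $a^r=a^{r'}$ unless $(r,r')$ belongs to the compact polygon
$$Z:=\{(r,r'):0\le r\le r'\le1,\ r\le r_2,\ r'\ge r_1\}.$$

*Step 2: perturbations of the curve.* Fix an open interval $J$ with closure in $(0,\bar T_1)$. Call $f\in C_c^\infty(J\times\mathbb R^4;\mathbb R^3)$ a *perturbation* if $f(t,0)=0$. Given perturbations $f_1,\dots,f_n$ and $p\in\mathbb R^n$, let $u^{p,r}$ be the solution starting from $W(r)$ with input
$$a(t)=\sum_jp_jf_j(t,y(t))+a^r(t).$$
For $(r,r')\in Z$, $t\in[h,T]$, and $i\in\{1,2\}$, define
$$D_i(p;r,r',t):=\frac{\mathcal C_iu^{p,r'}(t)-\mathcal C_iu^{p,r}(t)}{r'-r}\in\mathbb R^4 .$$
On the diagonal, where $r=r'\in[r_1,r_2]$, the quotient is read as a derivative. By Lemmas 1, 2, and 5, $D_i$ and $\partial_pD_i$ are continuous. Moreover, $D_i$ is smooth when $(r,r',t)$ is restricted to any relatively open face of the polytope $Z\times[h,T]$, including its interior.

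We claim that, at each $(r,r',t,i)$, the first variations of $D_i$ at $p=0$, taken over all perturbations, fill $\mathbb R^4$. Write $u^r:=u^{0,r}$ and $y^r:=\mathcal C_1u^r$. These solutions have zero input on $[0,h)$, so Lemma 1(3) gives the bounds on $J$ required in Lemma 3. Below, $\beta\in C_c^\infty(\mathbb R^4)$ has sufficiently small support and $\beta(0)=1$.

Suppose first that $r<r'$. Then $W(r')\ne W(r)$ and $W(r')\ne0$. Applying Lemma 3(1) twice gives a subinterval $J'\subset J$ on which $y^{r'}-y^r$ and $y^{r'}$ are bounded away from zero. For $v\in C_c^\infty(J';\mathbb R^3)$, take
$$f(s,y):=v(s)\,\beta\big(y-y^{r'}(s)\big).$$
This perturbation leaves $u^r$ unchanged. The first variation of $u^{r'}$ solves $\Sigma_2(u^{r'})$ with input $v$ and zero initial state. Lemma 3(2) gives the claim.

Suppose now that $r=r'$. On $[0,h)$, the function $\partial_ru^r$ solves $\Sigma_2(u^r)$ with zero input and initial state $W'(r)\ne0$. Hence there is $J'\subset J$ on which $y^r$ and $\zeta:=\partial_ry^r$ are bounded away from zero. For $v\in C_c^\infty(J';\mathbb R^3)$, take
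$$f(s,y):=v(s)\,\beta\big(y-y^r(s)\big)\,\frac{\zeta(s)^\top(y-y^r(s))}{|\zeta(s)|^2}.$$
For $q$ near $r$, the first variation $z^q$ of $u^q$ solves $\Sigma_2(u^q)$ with input $f(s,y^q(s))$ and zero initial state. In particular $z^r=0$. Differentiating in $q$, we find that $\partial_qz^q|_{q=r}$ solves $\Sigma_2(u^r)$ with input $v$. The first variation of $D_i$ is $\mathcal C_i\partial_qz^q(t)|_{q=r}$, so Lemma 3(2) again gives the claim.

*Step 3: general position.* Surjectivity is an open condition. By compactness, we can choose finitely many perturbations $f_1,\dots,f_n$ such that $\partial_pD_1$ and $\partial_pD_2$ are onto at every point of $Z\times[h,T]$, for all small $p$.

Each face has dimension at most three. Over each face, the zero set of $D_i$ is therefore a manifold of dimension at most $n+3-4=n-1$. Its projection to the $p$-space has measure zero. We can thus fix a small $p$ for which neither $D_1$ nor $D_2$ vanishes, and for which $u^{p,r}(T)\in\mathbb B_\rho$ for all $r$.

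Let $\hat y^r$ be the output of $u^{p,r}$ under Assumption 1. By compactness, $|\hat y^{r'}(t)-\hat y^r(t)|\ge c|r'-r|$ on $Z\times[h,T]$. Together with Step 1, this gives $\ell>0$ such that
$$|a^r(t)-a^{r'}(t)|\le\ell\,|\hat y^r(t)-\hat y^{r'}(t)|\qquad\forall r,r'\in[0,1],\ t\in[h,T].\tag{5}$$

*Step 4: the feedback.* Let $M:=\sup_{r,t}|a^r(t)|$. Set $F:=\sum_jp_jf_j$ on $[0,h)$. On $[h,T)$, define the three components of $F$ by
$$F_k(t,y):=\min\Big\{M,\ \min_{r\in[0,1]}\big(a^r_k(t)+\ell\,|y-\hat y^r(t)|\big)\Big\}.$$
This map is bounded, piecewise continuous in $t$, and Lipschitz in $y$. By (5), $F(t,\hat y^r(t))=a^r(t)$. Taking $r=0$ gives $F(t,0)=0$, so $F$ is a stage. By uniqueness, its closed-loop solution from $W(r)$ is $u^{p,r}$, which ends in $\mathbb B_\rho$. ∎

The third stage is local. It alternates short actions with long periods in which no data are used.

**Lemma 9.** For all $\gamma,\varepsilon>0$, there are $\rho>0$ and a stage, of length $T$ and with map $P$, such that $\|P(u_0)\|\le e^{-\gamma T}\|u_0\|$ on $\mathbb B_\rho$. The stage vanishes outside a set of times of measure at most $\varepsilon T$.

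*Proof.* Let $\mu:=\lambda^2/4$. Since $\mu_n\sim-(\pi n/L)^4$, we can choose $n$ with
$$\mu_{n+1}+n\mu\le-(n+1)\gamma-1.\tag{6}$$
Let $\Pi$ be the orthogonal projection onto the first $n$ eigenfunctions of $A$. Fix $J=[t_1,t_2]\subset(0,\bar T_1)$ with $t_1<t_2$. For a bounded gain $\Lambda(t)\in\mathbb R^{3\times4}$ supported in $J$, let $\Phi_\Lambda$ be the time-$h$ map of $\Sigma_2(0)$ under $v=\Lambda(t)\mathcal C_1z$. By the proof of Lemma 2, $\|\Phi_\Lambda\|$ is bounded in terms of $\sup|\Lambda|$.

*Step 1: there is $M$ such that each $z_0\in\Pi X$ admits a piecewise continuous gain with $\Pi\Phi_\Lambda z_0=0$ and $\|\Phi_\Lambda\|\le M$.*

We may assume $\|z_0\|=1$. Let $g(t):=\mathcal C_1e^{tA}B$, which is analytic for $t>0$. Its columns are time derivatives of the outputs produced by step inputs. These outputs vanish before the step and are smooth across it, by Lemma 1(2). Hence $g(t)=O(t^m)$ as $t\downarrow0$, for every $m$. The output of $\Sigma_2(0)$ at $x_1$ is
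$$y(t)=\mathcal C_1e^{tA}z_0+\int_0^tg(t-s)v(s)\,ds.\tag{7}$$
This formula is immediate for inputs vanishing near $t$, and extends to all bounded inputs by (3).

No eigenfunction of $A$ has zero Cauchy data at a point. It follows that $\mathcal C_1e^{tA}z_0\not\equiv0$ and, by the Hautus test, that $(A|_{\Pi X},\Pi B)$ is controllable. For each $\xi$ in the closed unit ball of $\Pi X$, the Gramian formula gives an input $v$ with $\Pi z(h)=\xi$. This input is linear in $(z_0,\xi)$, is a sum of exponentials on $J$, and vanishes elsewhere.

The corresponding output $y$ has only zeros of finite order in $[t_1,t_2)$. Indeed, by (7), it is analytic on $(t_1,t_2)$, and at $t_1$ it agrees to infinite order with the nonzero analytic function $\mathcal C_1e^{tA}z_0$.

Let $z_\delta$ start from $z_0$ under the feedback $v(t)\min\{1,|y_\delta|^2/\delta^2\}$, where $y_\delta:=\mathcal C_1z_\delta$. We claim that $\Pi z_\delta(h)-\xi\to0$ as $\delta\to0$, uniformly in $(z_0,\xi)$.

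Consider any sequence $\delta\to0$ along which $(z_0,\xi)$ converges and the applied inputs converge weakly-$*$ to some $\tilde v$. Let $v,y$ be the open-loop input and output for the limiting $(z_0,\xi)$, and let $\tilde y$ be the output for $\tilde v$. By (7), $y_\delta\to\tilde y$ pointwise. Hence $\tilde v=v$ almost everywhere on $\{\tilde y\ne0\}$, and also outside $J$.

Let $t_*\ge t_1$ be the largest time such that $\tilde v=v$ almost everywhere on $[0,t_*]$. If $t_*<t_2$, then $\tilde y(t)-y(t)=O((t-t_*)^m)$ for every $m$. Since $y$ vanishes at most to finite order at $t_*$, we get $\tilde y\ne0$ just after $t_*$. This contradicts the maximality of $t_*$. Thus $\tilde v=v$, and the claim follows.

Fix $\delta$ so small that $\|\Pi z_\delta(h)-\xi\|\le1$ for all $(z_0,\xi)$. Brouwer's theorem, applied to $\xi\mapsto\xi-\Pi z_\delta(h)$, gives a $\xi$ with $\Pi z_\delta(h)=0$. Along this particular solution, the input equals $\Lambda(t)y_\delta(t)$, where
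$$\Lambda(t):=\frac{v(t)\,y_\delta(t)^\top}{\max\{\delta^2,|y_\delta(t)|^2\}},\qquad|\Lambda(t)|\le\frac{|v(t)|}{\delta}.$$
This bound is uniform in $z_0$, which proves Step 1.

*Step 2: rank reduction.* Let $\tau\in h\mathbb N$ and $E:=e^{\tau A}$. Set $Z_0:=E\Pi$ and $Z_j:=E\Pi\Phi_jZ_{j-1}$. Here $\Phi_j$ is given by Step 1 for a nonzero vector in the range of $Z_{j-1}$, or for any vector if that range is trivial. Each step lowers a nonzero rank, so $Z_n=0$.

The operator $\mathcal M:=E\Phi_nE\cdots E\Phi_1E$ is the map of $\Sigma_2(0)$ under a gain $\Lambda(t)$ on an interval of length $T=(n+1)\tau+nh$. Replacing its $n+1$ factors $E$ by $E\Pi$, one at a time, turns it into $Z_n=0$. Since $\|E\|\le e^{\mu\tau}$ and $\|E(I-\Pi)\|=e^{\mu_{n+1}\tau}$, we obtain
$$\|\mathcal M\|\le(n+1)M^ne^{(\mu_{n+1}+n\mu)\tau}.$$
The constant $M$ does not depend on $\tau$. By (6), for large $\tau$ we have $\|\mathcal M\|\le\frac12e^{-\gamma T}$ and $nh\le\varepsilon T$.

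Finally, let $F(t,y):=\Lambda(t)\sigma(y)$, where $\sigma\in C_c^\infty(\mathbb R^4;\mathbb R^4)$ is the identity near zero. The map of this stage for $\Sigma_1$ is smooth, and its derivative at the origin is $\mathcal M$. The result follows for small $\rho$. ∎

### 4.2 $\mathcal L^2$ Exponential Stability

**Theorem 1.** Let $L>0$, $\lambda\ge0$, and $x_1,x_2\in(0,L)$, and let Assumption 1 hold. For all $\gamma,\varepsilon>0$, there are a stage $F$, of some length $T$, and a constant $\kappa>0$ with the following properties.

1. For every $u_0\in\mathcal L^2(0,L)$ and every bounded measurable $d$, system $\Sigma_1$ under (1) and (2) has a unique solution on $[0,\infty)$.
2. This solution satisfies
$$\|u(t)\|+|a(t)|\le\kappa e^{-\gamma t}\|u_0\|+\kappa\sup|d|\qquad\forall t\ge0 .$$
For $t\ge h$, the factor $\|u_0\|$ can be replaced by $\min\{1,\|u_0\|\}$.
3. The inputs are bounded independently of $u_0$ and $d$. In each period, $F(t,\cdot)\equiv0$ outside a set of times of measure at most $\varepsilon T$.

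*Proof.* We choose the stages in reverse order. Lemma 9, with parameters $2\gamma$ and $\varepsilon/2$, gives $\rho$ and a stage of length $T_3$ with map $P_3$. For this $\rho$, Lemma 8 gives $\eta$ and a map $P_2$. For this $\eta$, Lemma 7 gives a map $P_1$. Let $T_0$ be the total length of the stages of $P_1$ and $P_2$.

The composition $P_2\circ P_1$ sends $X$ into $\mathbb B_\rho$, fixes the origin, and is Lipschitz on the unit ball. Hence
$$\|P_2(P_1(u_0))\|\le C_0\min\{1,\|u_0\|\}\qquad\forall u_0\in X .$$
Let $F$ consist of the first stage, the second stage, and $m$ copies of the third, so that $T=T_0+mT_3$. Take $m$ so large that $C_0e^{-2\gamma mT_3}\le e^{-\gamma T}$ and $T_0\le\varepsilon T/2$. Then the map $P$ of $F$ satisfies
$$\|P(u_0)\|\le e^{-\gamma T}\min\{1,\|u_0\|\}\qquad\forall u_0\in X.\tag{8}$$
Item 3 holds by construction, and item 1 follows from Lemma 2.

Write $u_k:=u(kT)$. The input vanishes on $[kT,kT+h)$. On this interval $\|u(t)\|\le C\|u_k\|$, by the energy inequality (12) in the Appendix. Moreover, $\|u(kT+h/2)\|\le R$ by Lemma 4. From time $kT+h/2$ on, we can therefore apply Lemma 2 on a fixed ball. Comparing with the error-free solution and using (8), we get
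$$\|u_{k+1}\|\le e^{-\gamma T}\min\{1,\|u_k\|\}+C\sup|d| .$$
Comparing with the zero solution, we get
$$\|u(t)\|+|a(t)|\le C\min\{1,\|u_k\|\}+C\sup|d|,\qquad t\in[kT+h/2,(k+1)T).$$
Iterating the first inequality and inserting the result in the bounds within each period proves item 2. ∎

## 5 Main Result 2: Constant Gains Do Not Suffice

We now show that the time dependence matters already for the linearization. We allow all four boundary inputs and any fixed number of sensors, all permanently available.

**Theorem 2.** Let $\lambda>0$ and $\rho_1,\dots,\rho_q\in(0,1)$. There is $L_0$ such that, for all $L\ge L_0$ and all matrices $\Lambda_1,\dots,\Lambda_q\in\mathbb R^{4\times4}$, the equation $z_t=-\lambda z_{xx}-z_{xxxx}$ under
$$\big(z(0),z_x(0),z(L),z_x(L)\big)^\top=\sum_{j=1}^q\Lambda_j\,(z,z_x,z_{xx},z_{xxx})^\top(\rho_jL)\tag{9}$$
has a nonzero solution $e^{st}\psi(x)$ with $\operatorname{Re}s>0$.

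*Proof.* Take the solutions of $\psi''''+\lambda\psi''+s\psi=0$ whose Cauchy data at $0$ form the identity matrix. Let $\Delta(s)$ be the determinant of the four conditions (9) applied to them. Then $\Delta$ is a real entire function of order at most $1/4$, and its zeros are the closed-loop eigenvalues.

Suppose that, along a sequence $L\to\infty$ and for some gains, $\Delta$ has no zero with $\operatorname{Re}s>0$. By Hadamard's theorem, $\Delta$ is a real multiple of $s^m\prod_j(1-s/s_j)$. After conjugate zeros are paired, every factor has nonnegative coefficients. Hence no derivative of $\Delta$ changes sign on $(0,\infty)$. We show that this is impossible.

For $s\notin\{0,\lambda^2/4\}$, use the basis $e^{i\omega x}$ with $\omega\in\{\pm\omega_1,\pm\omega_2\}$, where
$$\omega_{1,2}^2=\lambda/2\pm\sqrt{\lambda^2/4-s}.$$
Its Vandermonde determinant $V$ is a nonzero constant times $\omega_1\omega_2(\omega_1^2-\omega_2^2)^2$. The product $V\Delta$ is the determinant with columns
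$$(1,i\omega,0,0)^\top+e^{i\omega L}(0,0,1,i\omega)^\top-\sum_je^{i\omega\rho_jL}\Lambda_j\big(1,i\omega,(i\omega)^2,(i\omega)^3\big)^\top .$$
Expanding by multilinearity gives
$$\Delta=\sum_\nu c_\nu e^{iL\phi_\nu},\qquad\phi_\nu:=\nu_1\omega_1+\nu_2\omega_2,\tag{10}$$
where $\nu$ runs over a finite subset of $\mathbb R^2$ that depends only on the $\rho_j$. Each $Vc_\nu$ is a polynomial of degree at most $12$ in $(\omega_1,\omega_2)$. In particular, $c_{(1,1)}=\pm(\omega_1-\omega_2)^2/V\not\equiv0$, whatever the gains.

Fix a nondegenerate compact interval $I\subset(0,\lambda^2/4)$, on which we take $\omega_1>\omega_2>0$. The $c_\nu$ lie in a fixed finite-dimensional space of rational functions on the irreducible conic $\omega_1^2+\omega_2^2=\lambda$. The $\mathcal L^2(I)$ norm is a norm on this space. Set
$$S:=\max_{\nu\ne0}\|c_\nu\|_{\mathcal L^2(I)}>0 .$$

Changing the sign of $\omega_1$ or $\omega_2$, or exchanging them, permutes the columns of both determinants and preserves the terms with $\nu=0$. Thus $c_0$ is a rational function of $s$, of bounded degree, with finite poles only at $0$ and $\lambda^2/4$.

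On the circles of radius $L^{-2}$ about these two points, $|\operatorname{Im}\omega_{1,2}|\le C/L$ and $|V|^{-1}\le CL^2$. Hence $|\Delta-c_0|\le CSL^2$ there. Since $\Delta$ is entire, Cauchy's formula shows that the coefficients of the principal parts of $c_0$ are $O(S)$.

Fix an integer $k\ge1$ larger than the degree bound for the polynomial part of $c_0$. Then $c_0^{(k)}=O(S)$ on $I$, and (10) gives, uniformly on $I$,
$$f_L:=\frac{\Delta^{(k)}}{SL^k}=\sum_{\nu\ne0}\frac{c_\nu}{S}(i\phi_\nu')^ke^{iL\phi_\nu}+O(1/L).\tag{11}$$
Along a subsequence, $c_\nu/S\to\bar c_\nu$ for all $\nu\ne0$, and these limits are not all zero.

The point $(\omega_1,\omega_2)$ describes a circular arc as $s$ crosses $I$. So the analytic phases $\phi_\nu$, $\nu\ne0$, and their pairwise differences are nonconstant. The Riemann-Lebesgue lemma, applied between their finitely many critical points, gives
$$\int_If_L\,ds\to0,\qquad\int_I|f_L|^2ds\to\sum_{\nu\ne0}\int_I|\bar c_\nu|^2|\phi_\nu'|^{2k}ds>0 .$$
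But $f_L$ is uniformly bounded and has one sign, so $\int_I|f_L|^2\le C\,|\int_If_L|\to0$. This is a contradiction. ∎

## 6 Conclusion and Future Work

For every known destabilizing coefficient, three boundary inputs and the present value of $(u,u_x,u_{xx},u_{xxx})$ at one point suffice to stabilize the KS equation globally, at any exponential rate. The feedback needs a clock but no observer. On long domains with $\lambda>0$, constant gains cannot stabilize even the linearization.

The construction relies on compactness, and gives no explicit bounds on the period, the gains, or the overshoot $\kappa$. Finding such bounds is a natural next step. We also leave open whether a memoryless design exists when only the scalar $u(x_1,t)$ is measured, or when $\lambda$ is known only to lie in a given interval.

## Appendix

### A.1 Intermediate Results

We use three published results.

**Fact 1** (unique continuation; a consequence of [19, Theorem 3.1] after scaling and reflection). Let $I$ and $J$ be bounded open intervals. Let $w\in\mathcal L^2(J;H^4\cap H^2_0(I))$ solve
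$$\pm w_t+w_{xxxx}+q_2w_{xx}+q_1w_x+q_0w=0,$$
with bounded coefficients $q_j(x,t)$. If $w_{xx}=w_{xxx}=0$ at one endpoint of $I$ for almost all $t\in J$, then $w=0$.

**Fact 2** (backward uniqueness [20, Chapter III, Section 6]). Let $\mathcal A$ be a positive definite self-adjoint operator on a Hilbert space $H$, and let $\mathcal V:=D(\mathcal A^{1/2})$. Let $w\in\mathcal L^\infty(0,T;\mathcal V)\cap\mathcal L^2(0,T;D(\mathcal A))$ satisfy $\|w'+\mathcal Aw\|_H\le C\|w\|_{\mathcal V}$. If $w(T)=0$, then $w=0$.

**Fact 3** (interior analyticity [21]). A smooth solution of a parabolic equation with analytic nonlinearity is analytic in the space variable in the interior of its domain. We use this only for smooth solutions of $\Sigma_1$ on open rectangles.

### A.2 Proof of Lemma 1

We have $\|e^{tA}\|_{X_{-s}\to X}\le Ct^{-s}$ for $0<t\le T$ and $0\le s\le1$. Local existence and uniqueness follow by contraction, and smooth dependence follows from the implicit function theorem. The singular Gronwall lemma [22, Lemma 7.1.1] and Hölder's inequality give the bound on $\|z(t)\|$ in (3), because $t^{-9/10}\in\mathcal L^{20/19}(0,T)$.

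For global bounds, let $w(t):=\int_0^te^{(t-s)A}Ba(s)\,ds$ and $\tilde u:=u-w$. Then $\tilde u'=A\tilde u+\frac12N(u,u)$, with a source in $H^{-2}$, so
$$\frac12\frac d{dt}\|\tilde u\|^2+\|\tilde u_{xx}\|^2=\lambda\|\tilde u_x\|^2+\int_0^L\big(w\tilde u+\tfrac12w^2\big)\tilde u_x\,dx .$$
Using $\|\tilde u_x\|^2\le\|\tilde u\|\|\tilde u_{xx}\|$ and $\sup|\tilde u_x|\le\sqrt L\|\tilde u_{xx}\|$, we get
$$\frac d{dt}\|\tilde u\|^2\le C(1+\|w\|^2)\|\tilde u\|^2+C\|w\|^4 .$$
This gives global existence and boundedness. The integral formula then bounds $u(T)$ in $X_{1/20}$, which embeds compactly in $X$.

By the Arzelà-Ascoli theorem, weak-$*$ convergence of $a$ implies uniform convergence of $w$ in $X$. The singular Gronwall lemma transfers this convergence to $u$. If $a=0$, the source is bounded in $X_{-2/5}$, so $u$ is bounded in $X_{1/2}=H^2_0$ for $t\ge t_0$. This proves items 1 and 3.

For item 2, let $\chi$ be a smooth cutoff supported away from $x=0$, $x=L$, and $t=0$. Suppose that $z$ and $b$ are bounded in time with values in $H^s$, $s\ge0$, near the support of $\chi$. Then $(\partial_t+\partial_x^4)(\chi z)$ involves at most three derivatives of $z$ and one derivative of $bz$. It is therefore bounded in $H^{s-3}(\mathbb R)$. Duhamel's formula on $\mathbb R$, whose kernel has norm $O(t^{-7/8})$ from $H^{s-3}$ to $H^{s+1/2}$, bounds $\chi z$ in $H^{s+1/2}$.

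We iterate with nested cutoffs, first for $u$ itself (with $u/2$ in place of $b$), and then for $z$. Only past values are used, so (3) follows. Time derivatives are obtained from the equation. The derivatives of $u$ with respect to the data solve $\Sigma_2(u)$ with sources that are $x$-derivatives of products of lower-order variations. The same iteration bounds them in every interior norm, which gives the smooth dependence. ∎

### A.3 Proof of Lemma 2

Let $y[u_0,a]$ be the open-loop output. We solve
$$a=F(\cdot,y[u_0,a]+d)+\bar a$$
in the set of inputs bounded by $\sup|F|+\sup|\bar a|$. Since $F$ vanishes near $t=0$, estimate (3) applies whenever $F$ is active. Replacing $a$ by $\tilde a$ thus changes the right-hand side at time $t$ by at most $C\|a-\tilde a\|_{\mathcal L^{20}(0,t)}$.

The map is therefore a contraction for the norm $\operatorname{ess\,sup}_te^{-\omega t}|a(t)|$ when $\omega$ is large. This gives existence, uniqueness, and Lipschitz dependence. The same estimate makes the linearized fixed-point equation invertible, so the implicit function theorem gives smoothness. For $\Sigma_2(0)$, the constant in (3) does not depend on the data, and no bound on $F$ is needed. ∎

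### A.4 Proof of Lemma 3

*Item 1.* Since $\|N(b,z)\|_{X_{-1/2}}\le C\|b\|\|z\|$, Fact 2 applies with $H=X_{-1/2}$ and $\mathcal V=X$. Hence $z(s)\ne0$ for all $s$. If $b$ and $b_x$ are bounded for times in $J$, then $z\in\mathcal L^2_{\rm loc}(J;D(A))$. If $\mathcal C_1z\equiv0$ on $J$, Fact 1 on $(0,x_1)$ and on $(x_1,L)$ gives $z=0$ on $J$, a contradiction.

*Item 2.* Let $\varphi_*\in X$ be orthogonal to all the states $z(t)$. Solve $-\varphi'=A\varphi+b\varphi_x$ backward from $\varphi(t)=\varphi_*$. Since $\|b\varphi_x\|\le C\|\varphi_{xx}\|$, the solution lies in $\mathcal L^\infty(H^2_0)\cap\mathcal L^2(D(A))$ away from time $t$. By duality,
$$0=\langle z(t),\varphi_*\rangle=\int_J\langle Bv,\varphi\rangle\,ds\qquad\text{for all }v .$$
Thus $\varphi_{xx}=\varphi_{xxx}=0$ at $x=0$ on $J$. Fact 1 gives $\varphi=0$ on $J$. Fact 2, with $H=X$ and reversed time, then gives $\varphi_*=0$. This proves density.

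Now suppose that $\xi^\top\mathcal C_iz(t)=0$ for all $v$, and let $\sup J<t'<t$. By density at time $t'$ and by (3), the same identity holds for every zero-input solution started at $t'$.

Take $z(t')=\psi\in C_c^\infty(0,L)$. Then $z-\psi$ starts from zero and solves $\Sigma_2(b)$ with a smooth, compactly supported source whose bounds do not depend on $t'$. Hence $\sup_{[t',t]}\|z-\psi\|=O(t-t')$. The iteration of Section A.2, for which no time cutoff is now needed, gives $\mathcal C_iz(t)\to\mathcal C_i\psi$ as $t'\uparrow t$. So $\xi^\top\mathcal C_i\psi=0$ for all $\psi$, and $\xi=0$. ∎

### A.5 Proof of Lemma 4

For large $\Gamma$, let $l:=\epsilon\Gamma^{-1/3}$, with $\epsilon>0$ to be fixed. Let $\phi(x):=\Gamma x\chi(x)$, where $\chi\in C_c^\infty(0,L)$ equals $1$ on $[l,L-l]$ and $|\chi^{(j)}|\le Cl^{-j}$ for $j\le2$. Then
$$\|\phi\|\le C\Gamma,\qquad|\phi'|\le C\Gamma/l,\qquad\|\phi''\|^2\le C\Gamma^2l^{-3}.$$
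For zero input,
$$\frac12\frac d{dt}\|u-\phi\|^2=-\|u_{xx}\|^2+\lambda\|u_x\|^2+\langle u_{xx}+\lambda u,\phi''\rangle-\frac12\int_0^L\phi'u^2dx .$$
The integral of $u^2$ over the two boundary layers is at most $l^4\|u_{xx}\|^2$. The last term is therefore at most $-\frac\Gamma2\|u\|^2+C\epsilon^3\|u_{xx}\|^2$.

Fix $\epsilon$ small. By Young's inequality, for all $\Gamma\ge\Gamma_0$,
$$\frac d{dt}\|u-\phi\|^2\le-\frac\Gamma4\|u-\phi\|^2+C\Gamma^3,\qquad\text{so}\qquad\|u(t)\|\le e^{-\Gamma t/8}\|u(0)\|+C_1\Gamma .$$
If $\|u(0)\|\le2^n$ with $n$ large, the choice $\Gamma=2^n/(4C_1)$ gives $\|u(t)\|\le2^{n-1}$ for all $t\ge C2^{-n}$. Choose a large $n_0$ with $\sum_{n>n_0}C2^{-n}\le h/2$. Iterating, we obtain $\|u(h/2)\|\le R:=2^{n_0}$ for every initial state. The compact set $\mathcal K$ is given by Lemma 1(1). ∎

### A.6 Proof of Lemma 5

For any $K\ge0$ and the input $K\mathbf e$, the function $w:=u-K$ has zero boundary data and solves
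$$w_t+(Kw+w^2/2)_x=-\lambda w_{xx}-w_{xxxx}.$$
Multiplying by $w$ gives
$$\frac d{dt}\|w\|^2+\|w_{xx}\|^2\le\lambda^2\|w\|^2.\tag{12}$$

Suppose that (4) fails for a sequence $K_n\to\infty$, with solutions $w_n$ and $M_n:=\|w_n(0)\|>0$. By (12), $cM_n\le\|w_n(t)\|\le CM_n$ on $[0,h]$. Also, $g_n:=\|\partial_x^2w_n\|^2/M_n^2$ is bounded in $\mathcal L^1(0,h)$. The weak Hardy-Littlewood maximal inequality gives $t_n\in[0,h/2]$ such that
$$\int_{t_n}^{t_n+s}g_n\,dt\le Cs\qquad\forall s\in(0,h/2].$$

Let $S_n:=K_n+M_n$, $\alpha_n:=K_n/S_n$, $\beta_n:=M_n/S_n$, and $V_n(\tau):=w_n(t_n+\tau/S_n)/M_n$. Then
$$\partial_\tau V_n+\partial_x\big(\alpha_nV_n+\beta_nV_n^2/2\big)=AV_n/S_n .$$
On every bounded time interval, $V_n$ is bounded in $\mathcal L^\infty(X)\cap\mathcal L^2(H^2_0)$, and $\partial_\tau V_n$ is bounded in $\mathcal L^2(H^{-2})$. By the Aubin-Lions lemma, a subsequence converges in $\mathcal L^2_{\rm loc}([0,\infty);X)$. The limit $V\in\mathcal L^2_{\rm loc}([0,\infty);H^2_0)$ satisfies
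$$V_\tau+(\alpha+\beta V)V_x=0,\qquad\alpha+\beta=1,\qquad\|V(\tau)\|\ge c\ \text{ a.e.}$$

Extend $V$ by zero to $x\in\mathbb R$. The equation still holds, and the velocity $\alpha+\beta V$ lies in $\mathcal L^2_{\rm loc}([0,\infty);W^{1,\infty}(\mathbb R))$. Thus $V$ is constant along characteristics, which are consequently straight lines. A line carrying a nonzero value must remain in $(0,L)$ forever, so $\alpha+\beta V=0$ on it. The continuous function $V(\cdot,\tau)$ therefore takes at most two values. Since it vanishes at $x=0$, it is zero. This contradiction proves (4).

By (4) and (12), $U(s)\to K$ as $s\to\infty$, so $W$ is continuous. The equation for $U$ is autonomous, so $U$ is smooth for $s>0$ [22, Section 3.4]. Lemma 3(1), applied to $U-K$, shows that $U(s)\ne K$ for every finite $s$.

If $U(s)=U(s')$ with $s<s'$, then $U$ is periodic after $s$. If $U'(s)=0$, then $U$ is constant after $s$. In both cases, convergence to $K$ would force $U(s)=K$. Hence $W$ is injective and $W'\ne0$. ∎

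### A.7 Proof of Lemma 6

Let $\Psi(u_0,a):=u(h)$. Each constant $k\in[0,K]$ is a steady state for the input $k\mathbf e$. Write the derivative of $\Psi$ at $(k,k\mathbf e)$ as $(z,v)\mapsto S_kz+R_kv$.

The operator $S_k$ is compact, and $R_k$ maps smooth inputs onto a dense subspace by Lemma 3(2). Approximating $S_k$ by a finite-rank operator, we find a bounded finite-rank operator $G$, with values in smooth inputs, such that $\|S_k+R_kG\|<1/4$. For $k=K$, the choice $G=0$ works by (4).

This condition is open in $k$ and convex in $G$. A finite partition of unity therefore gives a continuous family $G_k$ satisfying it, with $G_K=0$ and with ranges in one finite-dimensional space. By compactness, there is $\rho'\in(0,\rho)$ such that, for all $k\in[0,K]$,
$$\|u-k\|\le\rho'\ \Longrightarrow\ \big\|\Psi\big(u,\,k\mathbf e+G_k(u-k)\big)-k\big\|\le\tfrac12\|u-k\|.\tag{13}$$

Choose $n$ with $K\sqrt L/n\le\rho'/2$. Let $(k_j)$ be the finite sequence that rises from $0$ to $K$ in steps of $K/n$, stays at $K$ for $m$ further terms, and returns to $0$ in steps of $K/n$. For $\theta\in[0,1]$, define
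$$u_0:=0,\qquad a^{(j)}:=\theta k_j\mathbf e+G_{\theta k_j}(u_j-\theta k_j),\qquad u_{j+1}:=\Psi(u_j,a^{(j)}).$$
Let $H_\theta$ be the zero input on $[0,h)$, followed by the inputs $a^{(j)}$. This path is continuous, lies in a finite-dimensional space, and has $H_0=0$. By (13) and induction, $\|u_j-\theta k_j\|\le\rho'$. Hence the final state has norm at most $\rho'/2$.

It remains to choose $m$. Since $G_K=0$, the input $H_1$ has three parts:

- an initial part that does not depend on $m$;
- the constant $K\mathbf e$, for a time $(m+1)h$;
- a descent of fixed length, which depends continuously on the state $u_*$ that the above recursion reaches at the start of the descent.

Apply $H_1$ to an arbitrary initial state, and let $\tilde u_*$ be the state at the start of the descent. By Lemma 4 and (4), both $u_*$ and $\tilde u_*$ tend to $K$ as $m\to\infty$, uniformly in the initial state. The final state is a continuous function of $(\tilde u_*,u_*)$, independent of $m$, and its norm at $(K,K)$ is at most $\rho'/2$ by (13). For large $m$, the final state therefore lies in $\mathbb B_\rho$. ∎
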